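# A short proof of strong convergence of two iterations for zeros of accretive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Song's strong convergence theorems for a Rockafellar type and a Halpern type iteration. The operator is accretive, has a zero, and satisfies the range condition on a closed convex set. The space is reflexive, has a uniformly Gâteaux differentiable norm, and is either strictly convex or has the fixed point property on that set. The proof uses no Banach limits and does not establish asymptotic regularity of the iterates. It also shows that two of Song's conditions, $\liminf\beta_n>0$ and $r_n/r_{n+1}\to1$, can be omitted.

*2020 Mathematics Subject Classification.* 47H06, 47J25, 65J15.

*Key words and phrases.* Accretive operator, resolvent, Halpern iteration, strong convergence.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$, and write $\langle x,f\rangle$ for $f(x)$. All spaces considered here are smooth, so each $x\in E$ determines a unique $j(x)\in E^*$ with $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. An operator $A:D(A)\subset E\to2^E$ is *accretive* if
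$$\langle a-b,\,j(x-y)\rangle\ge0\qquad\text{whenever } a\in Ax,\ b\in Ay.$$
It is *m-accretive* if, in addition, the range $R(I+rA)$ equals $E$ for every $r>0$. Its resolvents are the mappings $J_r=(I+rA)^{-1}$.

The zeros of $A$ are the stationary solutions of $x'+Ax\ni0$. The proximal point algorithm [13] looks for them by iterating resolvents. Kamimura and Takahashi [6] and Xu [20] made this algorithm strongly convergent by adding an anchor $u$, as in Halpern's method [4]. Song [16] studied the two schemes
$$x_{n+1}=\beta_nx_n+(1-\beta_n)J_{r_n}\big(\alpha_nu+(1-\alpha_n)x_n\big),\tag{1.1}$$
$$x_{n+1}=\alpha_nu+\beta_nx_n+(1-\alpha_n-\beta_n)J_{r_n}x_n.\tag{1.2}$$
His setting is the case $C=\overline{D(A)}$ of the following.

**(H)** $E$ is reflexive and has a uniformly Gâteaux differentiable norm. The operator $A$ is accretive and has a zero, and $C$ is a closed convex set with $D(A)\subset C\subset R(I+rA)$ for all $r>0$. Moreover, one of the following holds:

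- (a) every nonexpansive self-mapping of a nonempty bounded closed convex subset of $C$ has a fixed point;
- (b) $E$ is strictly convex.

Song's theorems give strong convergence to a zero when $\alpha_n\to0$, $\sum\alpha_n=\infty$, $0<\liminf\beta_n\le\limsup\beta_n<1$, $\liminf r_n>0$ and $r_n/r_{n+1}\to1$.

The proofs we know in this generality first establish asymptotic regularity of the iterates. In [16] this takes the resolvent identity, the Yosida approximation and Suzuki's lemma [17]. The limit is then identified through two lemmas on Banach limits [15, 19], for which one may substitute the convergence theorem for $J_ru$ as $r\to\infty$ [12, 19]. Aoyama and Toyoda [1] treated (1.2) with $\beta_n=0$, assuming of $\{r_n\}$ only that it is bounded away from zero (see also [7], and [14] for a single mapping). They obtain asymptotic regularity along suitable subsequences from uniform convexity, which (H) does not provide.

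The purpose of this paper is to remove that part of the argument. It suffices to control the scalars $\langle u-p,j(x_n-p)\rangle$, where $p$ is the expected limit. Smoothness alone shows that they hardly change during a step in which $\|x_n-p\|$ hardly changes. One inequality, (3.3) below, applied at $p$ and then at a point near $p$, completes the proof. Only two preliminary lemmas are needed, and both are proved in full. The conditions $\liminf\beta_n>0$ and $r_n/r_{n+1}\to1$ play no role, so we obtain Song's theorems without them. We have not found this argument or this strengthening in the literature.

## 2. Preliminaries and basic results

Let $A$ be accretive. Directly from the definition, $J_r$ is a single-valued nonexpansive mapping of $R(I+rA)$ into $D(A)$, its fixed point set is $A^{-1}0$, and
$$(z-J_rz)/r\in AJ_rz.$$

The norm of $E$ is *uniformly Gâteaux differentiable* if, for each $v\in E$, the limit of $(\|x+sv\|-\|x\|)/s$ as $s\to0$ exists uniformly for $\|x\|=1$. The limit is then $\langle v,j(x)\rangle$. We assume this property from now on, and use the Bregman distance of the squared norm,
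$$\phi(x,y)=\|x\|^2-\|y\|^2-2\langle x-y,j(y)\rangle.\tag{2.1}$$
We have $\phi(x,y)\ge(\|x\|-\|y\|)^2\ge0$ and $\phi(y,y)=0$, and $\phi$ is convex in its first variable. For fixed $v$,
$$\phi(x+sv,x)=\|x+sv\|^2-\|x\|^2-2s\langle v,j(x)\rangle=o(s)\quad(s\to0),\tag{2.2}$$
uniformly for $x$ in bounded sets. Indeed, for any $\eta>0$, this follows on $\|x\|\ge\eta$ from the definition by homogeneity and squaring. On $\|x\|<\eta$ the expression is at most $4\eta|s|\|v\|+s^2\|v\|^2$.

The first lemma is a form of Šmulian's classical criterion (see [2]).

**Lemma 2.1.** *Let $\{x_k\}$ and $\{y_k\}$ be bounded, with $\phi(x_k,y_k)\to0$. Then $\langle v,j(x_k)-j(y_k)\rangle\to0$ for every $v\in E$. In particular, $x\mapsto\langle v,j(x)\rangle$ is uniformly continuous on bounded sets.*

*Proof.* By (2.1), for every real $s$,
$$0\le\phi(x_k+sv,y_k)=\phi(x_k,y_k)+\phi(x_k+sv,x_k)+2s\langle v,j(x_k)-j(y_k)\rangle .$$
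Using both signs of $s$ and (2.2), we get
$$2|s|\limsup_k|\langle v,j(x_k)-j(y_k)\rangle|\le o(s).$$
Divide by $|s|$ and let $s\to0$. For the last assertion, note that $x_k-y_k\to0$ implies $\phi(x_k,y_k)\to0$ for bounded sequences. □

The second lemma is due to Reich [12] and Takahashi and Ueda [19]. We follow the asymptotic center argument of Morales [10], as presented in [8], with a shorter ending that needs no subsequences.

**Lemma 2.2.** *Assume* (H), *and let $u\in C$. Then $w_m=J_mu$ converges strongly, as the integer $m$ tends to infinity, to a zero of $A$.*

*Proof.* Put $b_m=(u-w_m)/m\in Aw_m$. For every zero $q$, accretivity gives $\langle u-w_m,j(w_m-q)\rangle\ge0$, that is,
$$\|w_m-q\|^2\le\langle u-q,j(w_m-q)\rangle.\tag{2.3}$$
Hence $\{w_m\}$ is bounded and $b_m\to0$. The function
$$g(y)=\limsup_m\|w_m-y\|^2$$
is continuous, convex and coercive. By reflexivity, its minimizers over $C$ form a nonempty bounded closed convex set $K$. Since $w_m=J_1(w_m+b_m)$, we have $\|w_m-J_1y\|\le\|w_m-y\|+\|b_m\|$ for $y\in C$. Thus $g(J_1y)\le g(y)$, and $J_1(K)\subset K$.

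The set $K$ contains a fixed point $p$ of $J_1$. In case (a) this is the hypothesis. In case (b), take the unique point $p$ of $K$ nearest to a zero $q$. Then $\|J_1p-q\|\le\|p-q\|$ forces $J_1p=p$.

For $0<s<1/2$, the point $p+s(u-p)$ lies in $C$. By (2.2), and (2.3) with $q=p$,
$$\|w_m-p-s(u-p)\|^2\le(1-2s)\|w_m-p\|^2+o(s)$$
uniformly in $m$. Therefore $g(p)\le(1-2s)g(p)+o(s)$, and so $g(p)=0$. □

We write $Pu=\lim_m J_mu$.

## 3. The strong convergence of iterations

Throughout this section, $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ and $\{r_n\}\subset(0,\infty)$ satisfy

$$\text{(C1) } \alpha_n\to0;\qquad \text{(C2) } \sum_n\alpha_n=\infty;\qquad \text{(C3) } \limsup_n\beta_n<1;\qquad \text{(C4) } \liminf_n r_n>0.$$

**Theorem 3.1.** *Assume* (H) *and* (C1)–(C4), *and let $u,x_1\in C$. Then the sequence defined by* (1.1) *converges strongly to $Pu\in A^{-1}0$.*

*Proof.* After a translation we may assume $Pu=0$. Then $0\in A0$, $\|J_rz\|\le\|z\|$, and $w_m=J_mu\to0$. Discarding finitely many terms, we may also assume that $1-\beta_n\ge c$ and $r_n\ge c$ for some $c>0$. Put
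$$z_n=\alpha_nu+(1-\alpha_n)x_n,\qquad y_n=J_{r_n}z_n,\qquad a_n=\|x_n\|^2,\qquad h(x)=2\langle u,j(x)\rangle.$$

**Step 1. Basic estimates.** Since $\|y_n\|\le\|z_n\|\le\max\{\|u\|,\|x_n\|\}$, induction shows that $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ are bounded. We have
$$z_n-x_n\to0,\qquad x_{n+1}-\beta_nx_n-(1-\beta_n)y_n\to0.\tag{3.1}$$
(The second expression is in fact zero, but we use only its limit.)

The inequality $\phi(z_n-\alpha_nu,z_n)\ge0$ gives $\|z_n\|^2\le(1-\alpha_n)a_n+\alpha_nh(z_n)$. Also $a_{n+1}\le\beta_na_n+(1-\beta_n)\|z_n\|^2$. Hence
$$a_{n+1}\le(1-\gamma_n)a_n+\gamma_nh(z_n),\tag{3.2}$$
where $\gamma_n=(1-\beta_n)\alpha_n$ and $\sum\gamma_n=\infty$.

Now fix $w\in D(A)$ and $b\in Aw$. As $(z_n-y_n)/r_n\in Ay_n$, accretivity and (3.1) give
$$\langle x_n-y_n,j(y_n-w)\rangle\ge r_n\langle b,j(y_n-w)\rangle-o(1).$$
Convexity of $\|\cdot\|^2$ and (3.1) give
$$\|x_n-w\|^2-\|x_{n+1}-w\|^2\ge(1-\beta_n)\big(\|x_n-w\|^2-\|y_n-w\|^2\big)-o(1).$$
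Combining these with (2.1), we obtain, as $n\to\infty$,
$$\|x_n-w\|^2-\|x_{n+1}-w\|^2\ge(1-\beta_n)\Big[\phi(x_n-w,y_n-w)+2r_n\langle b,j(y_n-w)\rangle\Big]-o(1).\tag{3.3}$$

For the rest of the proof suppose, for a contradiction, that $d=\limsup_na_n>0$.

**Step 2. There are indices $n_k\to\infty$ with $a_{n_k+1}\to d$ and $h(z_{n_k})>d/2$.** Let $S=\{n:h(z_n)>d/2\}$. By (3.2),
$$a_{n+1}-d/2\le(1-\gamma_n)(a_n-d/2)\qquad(n\notin S).$$
If $S$ were finite, this and $\sum\gamma_n=\infty$ would give $d\le d/2$. So $S$ is infinite.

Choose $l_k\to\infty$ with $l_k>\min S$ and $a_{l_k}\to d$, and let $n_k$ be the largest element of $S$ below $l_k$. Then $n_k\to\infty$. The same inequality, applied for $n_k<n<l_k$, gives $a_{l_k}\le\max\{a_{n_k+1},d/2\}$. Hence $a_{n_k+1}\to d$.

**Step 3. For each fixed $i\ge0$, $\liminf_kh(y_{n_k-i})\ge d/2$.** Let $n$ tend to infinity along any sequence of indices on which $a_{n+1}\to d$. By (3.3) with $w=b=0$,
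$$0\le c\,\phi(x_n,y_n)\le a_n-a_{n+1}+o(1).$$
Since $d$ is the upper limit of the whole sequence $\{a_n\}$, it follows that, along these indices,
$$a_n\to d\qquad\text{and}\qquad\phi(x_n,y_n)\to0.$$
By (3.1) and convexity, also $\phi(x_{n+1},y_n)\le\beta_n\phi(x_n,y_n)+o(1)\to0$. Lemma 2.1 now shows that, along these indices,
$$h(x_{n+1}),\ h(y_n),\ h(x_n),\ h(z_n)\quad\text{differ from one another by } o(1).\tag{3.4}$$

This applies to $n=n_k$ and yields $a_{n_k}\to d$. It therefore applies to $n=n_k-1$, then to $n=n_k-2$, and so on. Chaining the relations (3.4), we get $h(y_{n_k-i})-h(z_{n_k})\to0$ for each fixed $i$. The claim follows from Step 2.

**Step 4. The contradiction.** Since $w_m\to0$, Lemma 2.1 shows that
$$2\langle u-w_m,j(y_n-w_m)\rangle\to h(y_n)\qquad(m\to\infty)$$
uniformly in $n$. Fix $m$ for which the two sides differ by at most $d/8$ for all $n$. Put $w=w_m$ and $b=(u-w)/m\in Aw$. By Step 3, for each fixed $i$ and all large $k$,
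$$2\langle b,j(y_{n_k-i}-w)\rangle\ge\frac d{4m}.$$
As $\phi\ge0$, inequality (3.3) gives
$$\liminf_k\big(\|x_{n_k-i}-w\|^2-\|x_{n_k-i+1}-w\|^2\big)\ge\frac{c^2d}{4m}.$$
Summing over $i=0,\dots,L-1$ and telescoping, we find
$$\frac{Lc^2d}{4m}\le\sup_n\|x_n-w\|^2<\infty$$
for every $L$. This is impossible. Hence $d=0$, that is, $x_n\to Pu$. □

The iterates in (1.2) stay in $C$, and so are well defined, if $u,x_1\in C$ and $\alpha_n+\beta_n\le1$ for all $n$. The next theorem requires only that they be defined.

**Theorem 3.2.** *Assume* (H) *and* (C1)–(C4), *and let $u\in C$. Then every sequence satisfying* (1.2) *converges strongly to $Pu\in A^{-1}0$.*

*Proof.* Normalize as in the preceding proof, discarding enough terms that also $\alpha_n+\beta_n\le1$. This time put $z_n=x_n$ and $y_n=J_{r_n}x_n$. Then
$$\|x_{n+1}-\alpha_nu\|\le(1-\alpha_n)\|x_n\|,$$
so the sequences are bounded. Since $\phi(x_{n+1}-\alpha_nu,x_{n+1})\ge0$, we also get
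$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_nh(x_{n+1}).$$
Moreover $x_{n+1}-\beta_nx_n-(1-\beta_n)y_n=\alpha_n(u-y_n)\to0$. Thus (3.1) holds, and with it (3.3).

Step 2, with $\alpha_n$ in place of $\gamma_n$ and $h(x_{n+1})$ in place of $h(z_n)$, gives $n_k\to\infty$ with $a_{n_k+1}\to d$ and $h(x_{n_k+1})>d/2$. Since $h(x_{n+1})$ is one of the four numbers in (3.4), Steps 3 and 4 apply unchanged. □

**Remark 1.** (i) With $C=\overline{D(A)}$, Theorem 3.1 contains Theorems 3.1 and 3.2 of [16], and Theorem 3.2 contains Theorems 3.3 and 3.4 of [16]. With $\beta_n=0$, Theorem 3.2 gives the convergence theorem of [1] with (H) in place of uniform convexity.

(ii) Several devices in the proof have antecedents. The choice of a last index in Step 2 is in the spirit of Maingé [9]. Going backwards through a long block of iterates to contradict boundedness recalls the arguments of Ishikawa [5] and Suzuki [17]. Comparison with the resolvent path is standard for Halpern iterations [15, 20]. The new point is (3.4), which takes the place of asymptotic regularity.

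(iii) A recent preprint [11] announces that (a) holds in every reflexive space. This would make the alternative (a)/(b) in (H) unnecessary. Nothing here depends on that result.

**Corollary 3.3.** *Let $E$ be uniformly smooth, let $A$ be m-accretive with a zero, and assume* (C1)–(C4). *Then, for all $u,x_1\in E$, both* (1.1) *and* (1.2) *converge strongly to $Pu$.*

*Proof.* A uniformly smooth space is reflexive, its norm is uniformly Gâteaux differentiable, and its nonempty bounded closed convex subsets have the fixed point property for nonexpansive mappings [3]. So (H) holds with $C=E$. □

## 4. Some applications

The viscosity theorems of [16] also hold under the weaker conditions. The reduction to a fixed anchor is Suzuki's [18], and is the one used in [16].

**Theorem 4.1.** *Assume* (H) *and* (C1)–(C4). *Let $f:C\to C$ be a contraction with constant $\kappa<1$, and let $v_1\in C$. Define $\{v_n\}$ by*
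$$v_{n+1}=\beta_nv_n+(1-\beta_n)J_{r_n}\big(\alpha_nf(v_n)+(1-\alpha_n)v_n\big),$$
*or, provided $\alpha_n+\beta_n\le1$ for all $n$, by*
$$v_{n+1}=\alpha_nf(v_n)+\beta_nv_n+(1-\alpha_n-\beta_n)J_{r_n}v_n.$$
*Then $\{v_n\}$ converges strongly to the unique point $x^*\in A^{-1}0$ with $x^*=Pf(x^*)$.*

*Proof.* The mapping $P$ is nonexpansive, being a pointwise limit of resolvents. So $Pf$ is a contraction of $C$ and has a unique fixed point $x^*$. Let $\{x_n\}$ be given by (1.1) or (1.2), respectively, with $u=f(x^*)$ and $x_1=v_1$. By Section 3, $x_n\to x^*$.

Put $e_n=\|v_n-x_n\|$. Let $\gamma_n=(1-\beta_n)\alpha_n$ in the first case and $\gamma_n=\alpha_n$ in the second. Nonexpansiveness of the resolvents gives
$$e_{n+1}\le(1-\gamma_n)e_n+\kappa\gamma_n\big(e_n+\|x_n-x^*\|\big).$$
Hence, for any $\varepsilon>0$ and all large $n$,
$$e_{n+1}-\varepsilon\le\big(1-(1-\kappa)\gamma_n\big)(e_n-\varepsilon).$$
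Since $\sum\gamma_n=\infty$, we get $\limsup e_n\le\varepsilon$. Thus $v_n\to x^*$. □
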